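\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Discrete-time Adaptive Estimation and Control that Forgets without Drifting: Near-Optimal Parameter Error on Every Data Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent learning keeps old data so that parameters converge without persistent excitation. Directional forgetting discards old data so that past disturbances and parameter jumps stop mattering. We ask how well a recursive law can do both under a bounded disturbance of unknown size.

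We construct a law that stores $O(n\Lambda)$ information matrices, however long it runs. Here $n$ is the number of parameters and $\Lambda$ is logarithmic in $n$ and in the ratio of the largest regressor to a chosen resolution. For any starting time named afterwards, the law returns an estimate that uses no earlier output. If that window is excited above the resolution by a logarithmic margin, the error is within a factor $O(\sqrt{n\Lambda}\log(2n\Lambda))$ of the minimax error for the complete record of the window. For regressors of polynomial dynamic range, this factor is optimal up to logarithms, both among laws linear in the outputs and among deterministic laws with polynomially many bits. The main tool is a harmonic--arithmetic mean inequality for ordered sequences of matrices.

The law yields a controller for input-affine plants that needs only a lower bound on the magnitude of the input gain. On every interval between parameter jumps, except at $O(n^3\Lambda^3)$ steps, the prediction error is at most a factor of the same order times the disturbance on that interval, plus a resolution term. If the regressors grow at most linearly and there are finitely many jumps, all signals are bounded without any excitation.
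\end{abstract}

\section{Introduction}

An adaptive controller must identify a plant from whatever data the control task produces, and these data are seldom persistently exciting (PE). Concurrent learning (CL) weakens PE to excitation over a finite interval by recording informative samples and reusing them \cite{CJ,DO}.

Under a disturbance, the record is also a liability: a stored sample keeps its disturbance forever, and it becomes wrong when the parameters jump. Directional forgetting (DF) responds by discounting old information only in directions that are being excited again \cite{CS,LST}. Its information matrix stays bounded above and below, and such bounds remain a central aim in the design of forgetting rules \cite{LB,Ogri}.

Tsuruhara and Ito \cite{TI} proposed to use DF against the disturbance itself. They sought a discrete-time controller that needs no PE and no knowledge of the disturbance, and whose error bound improves as old data are forgotten and is free of the system order. This poses a general question. \emph{Can a recursive law drop old data whenever newer data can replace them, keep them otherwise, and never accumulate the disturbance? At what cost in the order $n$?} DF does not achieve this: Section~5 gives a two-parameter example in which the disturbance term bounded in \cite[Theorem~1]{TI} diverges. Robust designs with an unknown disturbance bound are available for constant parameters \cite{Sok,HD}, but they let their data sets grow and do not forget. The exponentially stable designs of \cite{MS} allow parameter variation, but require a known compact parameter set.

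The closest results come from streaming geometry. When no data expire, Woodruff and Yasuda \cite{WY} and Makarychev, Manoj and Ovsiankin \cite{MMO} approximate the symmetric convex hull of all regressors within $\sqrt n$ times a logarithmic factor, using polynomial memory. This is nearly optimal \cite{WY}. For sliding windows, there are results in low dimension \cite{ChS} and for $\ell_p$ norms with finite $p$ \cite{BDM,WY2}. A bounded disturbance requires $p=\infty$, and an $\ell_p$ summary of $N$ samples loses a factor $N^{1/p}$ there. We know of no earlier sliding-window result for $p=\infty$ with memory and loss polynomial in $n$ and independent of the window length.

In this paper, we show that forgetting costs only a logarithmic factor in accuracy. The contributions are as follows.
\begin{enumerate}
\item[1)] One recursive law serves all windows that end at the present time. On each sufficiently excited window it is within $O(\sqrt{n\Lambda}\log(2n\Lambda))$ of the minimax error (Theorem~\ref{th:window}), where $\Lambda$ is the logarithmic range defined in (\ref{eq:Lambda}). It also solves sliding-window Chebyshev regression and ellipsoidal rounding within this factor, up to an additive resolution term.
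\item[2)] The resulting controller needs no excitation, no disturbance or parameter bound, no jump times, and not the sign of the input gain. It recovers from an arbitrary past with polynomially many exceptional steps (Theorem~\ref{th:interval}). Under linear growth and finitely many jumps it is globally bounded, and its ultimate bound involves $\limsup|w|$ in place of $\sup|w|$ (Theorem~\ref{th:ultimate}).
\item[3)] The factor $\sqrt n$ in the parameter error is necessary for linear laws, and up to a logarithm for deterministic laws with polynomially many bits. Moreover, a law that commits to one estimate before seeing the regressor cannot forget with a comparable gain (Propositions~\ref{pr:single} and~\ref{pr:lower}).
\end{enumerate}
The sample-selection test in our law is that of \cite{WY}. Keeping a pruned list of starting times follows the smooth histograms of \cite{BO}, and guarantees on every interval are in the spirit of \cite{HS}. The new ingredient is the pruning rule and the inequality behind it (Lemma~\ref{le:mean}).

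Section~2 formulates the problem, and Section~3 describes the estimator and the controller. Section~4 contains the analysis. Section~5 gives counterexamples and lower bounds, and Section~6 concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A=(x^TAx)^{1/2}$. A matrix $A$ \emph{dominates} a vector $v$ if $vv^T\preceq A$. For $A\succ0$ this is equivalent to $v^TA^{-1}v\le1$. Arithmetic is exact, and an empty maximum is zero.

Sample $j$ is the pair $(\phi(j),y(j+1))\in\R^n\times\R$. The \emph{window} $[s,k)$ consists of samples $s,\dots,k-1$.

\begin{definition}
For $x,\theta\in\R^n$, let
\[
h_{s,k}(x)=\max_{s\le j<k}|\phi^T(j)x|,\qquad
W_\theta(s,k)=\max_{s\le j<k}|y(j+1)-\theta^T\phi(j)|.
\]
The \emph{excitation level} of the window is $\sigma(s,k)=\min_{\|x\|=1}h_{s,k}(x)$.
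\end{definition}

The usual finite excitation condition is $\sigma(s,k)>0$. These quantities also give the benchmark. Suppose that the disturbance is only known to be bounded by $W$. Zero outputs are consistent with both $x$ and $-x$ whenever $h_{s,k}(x)\le W$. Hence even with the complete record of the window, no estimator can guarantee an error below
\begin{equation}\label{eq:bench}
\max\{v^Tx: h_{s,k}(x)\le W\}\ \text{ in direction }v,\qquad\text{or}\qquad W/\sigma(s,k)\ \text{ in norm}.
\end{equation}
A Chebyshev fit to the complete record attains twice these values.

\subsection{Problem Formulation}

We consider the plant of \cite{TI}, allowing its parameters to change:
\begin{equation}\label{eq:plant}
y(k+1)=f(k)+g(k)u(k)+w(k).
\end{equation}

\begin{assumption}\label{as:lin}
$f(k)=\theta_f^T(k)\phi_f(k)$ and $g(k)=\theta_g^T(k)\phi_g(k)$, where $\phi_f(k)$ and $\phi_g(k)$ are known before $u(k)$ is chosen.
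\end{assumption}

Set $\theta(k)=[\theta_f^T(k),\theta_g^T(k)]^T\in\R^n$, $\phi(k,u)=[\phi_f^T(k),u\phi_g^T(k)]^T$ and $\phi(k)=\phi(k,u(k))$. Then $y(k+1)=\theta^T(k)\phi(k)+w(k)$. The reference $y_m$ is known one step ahead, and the tracking error is $e(k)=y(k)-y_m(k)$.

\begin{assumption}\label{as:gain}
$|g(k)|\ge\underline g$ for a known $\underline g>0$.
\end{assumption}

\begin{assumption}\label{as:bdd}
The sequences $w$ and $y_m$ are bounded, and $\theta(k)$ changes finitely many times.
\end{assumption}

\begin{assumption}\label{as:growth}
For some unknown $c_0$ and all $k$, $\|\phi_f(k)\|\le c_0(1+\max_{j\le k}|y(j)|)$ and $\|\phi_g(k)\|\le c_0$.
\end{assumption}

\begin{remark}
The estimation results use none of these assumptions. Assumptions~\ref{as:bdd} and~\ref{as:growth} are used only for closed-loop boundedness. Assumption~\ref{as:growth} holds for minimum-phase ARX plants with bounded disturbances and linearly bounded output nonlinearities, including the example of \cite{TI}. Some growth restriction is unavoidable in discrete time \cite{Guo}.
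\end{remark}

\section{Proposed Methods}

\subsection{Estimation with a bank of records}

The estimator has one design parameter, a resolution $\eps>0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(s,k)=\log_2\Big(2n\max\Big\{1,\max_{s\le j<k}\frac{\|\phi(j)\|}{\eps}\Big\}\Big),\qquad \Lambda(k)=\Lambda(0,k).
\end{equation}
Let $\beta_t=4^{-t}\binom{2t}{t}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Squaring the series, and using $\beta_{t+1}/\beta_t=(2t+1)/(2t+2)$, gives
\begin{equation}\label{eq:beta}
\sum_{t=0}^d\beta_t\beta_{d-t}=1\quad(d\ge0),\qquad \beta_0=1,\qquad \beta_t^2\le\frac1{t+1}.
\end{equation}
Put
\[
\ell(k)=\lceil8n\Lambda(k)\rceil,\qquad H(k)=\sum_{t=0}^{\ell(k)-1}\beta_t^2\le1+\ln(9n\Lambda(k)).
\]
For positive definite matrices $A_1,\dots,A_{\ell+1}$ and $1\le i\le\ell$, define
\begin{equation}\label{eq:PS}
P_i=\sum_{j=1}^{i}\beta_{i-j}^2A_j^{-1},\qquad S_i=\sum_{j=i+1}^{\ell+1}\beta_{j-i-1}^2A_j .
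\end{equation}
Up to normalization, $P_i^{-1}$ is a harmonic mean of the earlier matrices and $S_i$ is an arithmetic mean of the later ones.

At time $k$ the estimator holds \emph{records} $1,\dots,L$ with starting times $0=s_1<\dots<s_L=k$. Record $i$ contains a \emph{live pair} $(\Omega_i,M_i)$, made of an information matrix and an auxiliary vector. It also contains a \emph{frozen triple} $(\Omega_i',M_i',r_i')$. A \emph{fresh} record has live pair $(\eps^2I,0)$ and frozen triple $(0,0,0)$.

\begin{algo}\label{alg}
Start with one fresh record, with starting time $0$. On receiving sample $k$, set $\ell=\ell(k+1)$ and $H=H(k+1)$, and proceed as follows.
\begin{description}
\item[Step 1.] Every record with $\phi^T(k)\Omega_i^{-1}\phi(k)>1$ \emph{selects} the sample:
\[
\Omega_i\leftarrow\Omega_i+\phi(k)\phi^T(k),\qquad M_i\leftarrow M_i+\phi(k)y(k+1).
\]
\item[Step 2.] Append a fresh record with starting time $k+1$.
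\item[Step 3.] If there are now $2\ell+1$ records, put $A_j=\Omega_{2j-1}$ in (\ref{eq:PS}) and find the least $i$ with $P_i^{-1}\preceq4S_i$. Overwrite the frozen triple of record $2i+1$ by
\[
4H\sum_{j=i+1}^{\ell+1}\beta_{j-i-1}^2\,(\Omega_{2j-1},M_{2j-1},1).
\]
Then delete record $2i$ and renumber.
\end{description}
\end{algo}

Each step takes a number of matrix operations polynomial in $n\Lambda$. The first and last records are never deleted, and the frozen triple of the first stays zero.

To read an estimate from record $i$, form
\[
(\Omega_i^\star,M_i^\star,r_i)=(\Omega_i,M_i,1)+(\Omega_i',M_i',r_i'),\qquad D_i=\Omega_i^\star-r_i\eps^2I .
\]
Let $\Pi_i$ be the orthogonal projector onto the eigenspaces of $D_i$ with eigenvalue at least $r_i\eps^2$. With $+$ denoting the pseudoinverse, set
\begin{equation}\label{eq:est}
\hat\theta_i=(\Pi_iD_i\Pi_i)^+M_i^\star .
\end{equation}
The window $[s,k)$ is served by the record $i(s)=\min\{i:s_i\ge s\}$. For given regressors, each $\hat\theta_i$ is linear in the outputs.

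\begin{remark}
A frozen triple stands in for the samples between two consecutive starting times, but it is built from \emph{later} samples. It is always rebuilt from live pairs, never from other frozen triples. This is why approximation errors do not compound over time.
\end{remark}

\subsection{Indirect adaptive controller}

The controller trusts the most recent record that has enough information about the present regressor. At time $k$, let
\[
\tau_i(u)=\phi^T(k,u)(\Omega_i^\star)^{-1}\phi(k,u),\qquad \psi_i(u)=\min\{1,\max\{0,2-\tau_i(u)\}\}.
\]
Let $\bar\theta_1$ be a point nearest to $\hat\theta_1$, in the norm $\|\cdot\|_{\Omega_1}$, of the union of two half-spaces
\[
\Theta(k)=\{\vartheta:|\vartheta_g^T\phi_g(k)|\ge\underline g\}.
\]
Let $\bar\theta_i=\hat\theta_i$ for $i\ge2$. Define predictions recursively by
\begin{equation}\label{eq:pred}
p_1(u)=\bar\theta_1^T\phi(k,u),\qquad
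p_i(u)=\psi_i(u)\,\bar\theta_i^T\phi(k,u)+(1-\psi_i(u))\,p_{i-1}(u).
\end{equation}
Fix $|\gamma_e|<1$. The input $u(k)$ is a solution of least modulus of
\begin{equation}\label{eq:ctrl}
p_L(u)=y_m(k+1)+\gamma_ee(k).
\end{equation}
A solution exists. Indeed, $\phi_g(k)\ne0$, so every $\tau_i(u)$ tends to infinity with $|u|$. The continuous function $p_L$ therefore agrees for large $|u|$ with the affine function $p_1$, whose slope is nonzero.

With the prediction error $q(k+1)=p_L(u(k))-y(k+1)$, the closed loop satisfies
\begin{equation}\label{eq:err}
e(k+1)=\gamma_ee(k)-q(k+1).
\end{equation}

\section{Stability Analysis}

The analysis has four parts. We show a) that Step~3 is always possible and every window is estimated accurately, b) that the prediction error is small on every interval, c) that all signals are bounded, and d) that an ultimate bound follows.

\subsection{Error bound on every window}

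For a single family of matrices, the harmonic mean lies below the arithmetic mean. We need to compare the harmonic mean of the \emph{past} with the arithmetic mean of the \emph{future}. The matrices of nested windows need not be ordered, so the following lemma assumes no monotonicity.

\begin{lemma}\label{le:mean}
Let $A_1,\dots,A_{\ell+1}$ be symmetric $n\times n$ matrices with $0\prec aI\preceq A_j\preceq bI$, where $\ell\ge1$. If
\begin{equation}\label{eq:long}
2^\ell>\big(3\ell\sqrt{b/a}\big)^n,
\end{equation}
then $P_i^{-1}\preceq4S_i$ for some $i\in\{1,\dots,\ell\}$.
\end{lemma}

\begin{proof}
Suppose not. For each $i$ choose $x_i$ with $x_i^TP_i^{-1}x_i=2>4x_i^TS_ix_i$, and put $v_i=P_i^{-1}x_i/2$. Then
\begin{equation}\label{eq:wit}
v_i^Tx_i=1,\qquad v_i^TP_iv_i=\tfrac12,\qquad x_i^TS_ix_i<\tfrac12 .
\end{equation}
Since $P_i\succeq I/b$ and $S_i\succeq aI$, we have $\|v_i\|^2\le b/2$ and $\|x_i\|^2\le1/(2a)$. So the $\ell\times\ell$ matrix $B_{li}=v_l^Tx_i$ has rank at most $n$, unit diagonal, and entries bounded by $\frac12\sqrt{b/a}$.

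We next show that the strictly lower triangular part $F$ of $B$ has small nuclear norm. We use the square-root factorization of the summation matrix, familiar from triangular truncation and continual counting (see \cite{FHU}). Define $U_l,V_i\in(\R^n)^{\ell+1}$ by their blocks
\[
(U_l)_j=\beta_{l-j}A_j^{-1/2}v_l\quad(j\le l),\qquad (V_i)_j=\beta_{j-i-1}A_j^{1/2}x_i\quad(j>i),
\]
all other blocks being zero. If $l\le i$, then $U_l^TV_i=0$. If $l>i$, then (\ref{eq:beta}) gives
\[
U_l^TV_i=v_l^Tx_i\sum_{j=i+1}^{l}\beta_{l-j}\beta_{j-i-1}=B_{li}.
\]
Thus $F=U^TV$, where $U$ and $V$ have columns $U_l$ and $V_i$. By (\ref{eq:wit}), each column has squared norm at most $\frac12$. Hence the singular values of $F$ sum to at most $\|U\|_F\|V\|_F\le\ell/2$.

The matrix $C=B-F$ is upper triangular with unit diagonal. So $\det C=1$, and $\|C\|\le\|C\|_F\le\frac\ell2\sqrt{b/a}$. Condition (\ref{eq:long}) forces $\ell>n$. Choose a subspace of $\ker B$ of dimension $\ell-n$. On it $C=-F$. Take right singular vectors $\xi_1,\dots,\xi_{\ell-n}$ of the restriction of $F$ to this subspace. Then $\sum_t\|C\xi_t\|\le\ell/2$.

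Complete these vectors to an orthonormal basis of $\R^\ell$. Hadamard's inequality and the arithmetic--geometric mean inequality give
\[
1=|\det C|\le\Big(\frac\ell2\sqrt{b/a}\Big)^n\Big(\frac{\ell}{2(\ell-n)}\Big)^{\ell-n}\le2^{-\ell}\big(3\ell\sqrt{b/a}\big)^n,
\]
because $(1+\frac n{\ell-n})^{\ell-n}\le3^n$. This contradicts (\ref{eq:long}).
\end{proof}

The next lemma is the determinant argument of \cite{WY}, with explicit constants.

\begin{lemma}\label{le:live}
Consider a record with $s_i\ge s$ at time $k$, and put $\Lambda=\Lambda(s,k)$. Its live matrix dominates every regressor of $[s_i,k)$, it has selected at most $4n\Lambda$ samples, and $\eps^2I\preceq\Omega_i\preceq2^{4\Lambda}\eps^2I$.
\end{lemma}

\begin{proof}
After Step~1 the live matrix dominates the new regressor, whether or not it was selected. Live matrices only increase. This proves the first claim.

Write $\nu=2^\Lambda=2n\kappa$, so that $\kappa\ge1$, $\nu\geq 2$, and the regressors have norm at most $\kappa\eps$. Each selection at least doubles $\det\Omega_i$. After $t$ selections, comparing the determinant with the trace gives $2^{t/n}\le1+(t/n)\kappa^2$. The convex function $2^x-1-x\kappa^2$ vanishes at $0$. It is positive at $x=4\Lambda$, because
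\[
1+4n\Lambda\kappa^2\le1+\nu^3<\nu^4 .
\]
Hence $t\le4n\Lambda$. The same inequality gives $\Omega_i\preceq(1+t\kappa^2)\eps^2I\preceq\nu^4\eps^2I$.
\end{proof}

\begin{lemma}\label{le:inv}
Step~3 is always possible, and at time $k$ there are at most $2\ell(k)\le18n\Lambda(k)$ records. Moreover:
\begin{enumerate}
\item[(a)] A frozen matrix created in Step~3 dominates every vector that is dominated, at that moment, by the live matrices of all records preceding the deleted one.
\item[(b)] For $i\ge2$, $\Omega_i'$ dominates $\phi(j)$ whenever $s_{i-1}<j<s_i$.
\item[(c)] If $s_i\ge s$, then $1\le r_i\le5H(k)^2$, and there are weights $\omega_j\ge0$ such that
\[
D_i=\sum_{j=s}^{k-1}\omega_j\phi(j)\phi^T(j),\qquad M_i^\star=\sum_{j=s}^{k-1}\omega_j\phi(j)y(j+1),\qquad \sum_j\omega_j\le4n\Lambda(s,k)\,r_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In Step~3 let $\nu=2^{\Lambda(k+1)}\ge2n$. By Lemma~\ref{le:live} we may take $\sqrt{b/a}=\nu^2$. Also $3\ell\le27n\log_2\nu<16\nu^2\le\nu^6$. Hence $3\ell\sqrt{b/a}<\nu^8\le2^{\ell/n}$, and Lemma~\ref{le:mean} applies. One record is added per step and $\ell(k)$ is nondecreasing, so the bound on the number of records follows by induction.

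(a) If $A_1,\dots,A_i$ dominate $v$, then $v^TP_iv\le H$. Therefore $vv^T\preceq HP_i^{-1}\preceq4HS_i$, which is the new frozen matrix.

(b) The claim is empty for a fresh record. When record $2i$ is deleted, only the gap $s_{2i-1}<j<s_{2i+1}$ is new. By Lemma~\ref{le:live}, each regressor in it is dominated by the live matrices of records $1,\dots,2i-1$. Now apply (a).

(c) The frozen triple of record $i$ is a nonnegative combination of triples $(\Omega,M,1)$, with coefficients summing to at most $4H(k)^2$. Each of these came from a live pair whose starting time was at least $s_i$. By Lemma~\ref{le:live}, each contains at most $4n\Lambda(s,k)$ samples, all from $[s,k)$. The live pair of record $i$ adds one more such triple.
\end{proof}

Define the gain and the effective resolution by
\begin{equation}\label{eq:G}
G(s,k)=8H(k)\sqrt{n\Lambda(s,k)},\qquad \delta(k)=4H(k)\eps .
\end{equation}
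Thus $G(s,k)=O(\sqrt{n\Lambda}\log(2n\Lambda))$ with $\Lambda=\Lambda(k)$. Neither quantity depends on the length of the window.

\begin{theorem}\label{th:window}
Run Algorithm~\ref{alg} on arbitrary samples. Let $0\le s\le k$ and $\theta\in\R^n$, and write $G=G(s,k)$, $\delta=\delta(k)$ and $W=W_\theta(s,k)$.
\begin{enumerate}
\item[(a)] For every $i\ge i(s)$, the estimate $\hat\theta_i$ uses only outputs from $[s,k)$, and
\begin{equation}\label{eq:main}
\|\hat\theta_i-\theta\|_{\Omega_i^\star}\le GW+\delta\|\theta\| .
\end{equation}
The term $\delta\|\theta\|$ can be dropped if $\Omega_i^\star\succeq\delta^2I$.
\item[(b)] For all $x$, we have $\|x\|_{\Omega_i^\star}\le Gh_{s,k}(x)+\delta\|x\|$ if $i\ge i(s)$, and $h_{s,k}(x)\le\|x\|_{\Omega_i^\star}$ if $i=i(s)$.
\item[(c)] If $\sigma(s,k)\ge\delta$, then
\[
h_{s,k}(\hat\theta_{i(s)}-\theta)\le GW,\qquad \|\hat\theta_{i(s)}-\theta\|\le\frac{GW}{\sigma(s,k)} .
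\]
So the error is within the factor $G$ of the benchmark (\ref{eq:bench}) in every direction.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the index $i$ and use the weights of Lemma~\ref{le:inv}(c). That lemma gives
\begin{equation}\label{eq:const}
2\sum_j\omega_j\le G^2,\qquad 2r\eps^2\le\delta^2 .
\end{equation}

(a) Let $d_j=y(j+1)-\theta^T\phi(j)$ and $\xi=\sum_j\omega_j\phi(j)d_j$. Then $M^\star=D\theta+\xi$, so
\[
\hat\theta-\theta=x-(I-\Pi)\theta,\qquad x=(\Pi D\Pi)^+\xi .
\]
By the Cauchy--Schwarz inequality, $x^TDx=x^T\xi\le\|x\|_D(\sum_j\omega_j)^{1/2}W$. On the range of $\Pi$ we have $\Omega^\star\preceq2D$, so $\|x\|_{\Omega^\star}\le GW$. On the kernel of $\Pi$ we have $\Omega^\star\preceq2r\eps^2I\preceq\delta^2I$. This proves (\ref{eq:main}). If $\Omega^\star\succeq\delta^2I$, then $D\succeq r\eps^2I$, and so $\Pi=I$.

(b) The upper bound follows from $\|x\|_{\Omega^\star}^2\le(\sum_j\omega_j)h_{s,k}(x)^2+r\eps^2\|x\|^2$ and (\ref{eq:const}). Now let $i=i(s)$. The live matrix dominates the regressors of $[s_i,k)$. By Lemma~\ref{le:inv}(b), the frozen matrix dominates those of $[s,s_i)$. Their sum dominates both sets.

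(c) By (b), $\Omega_{i(s)}^\star\succeq\sigma(s,k)^2I\succeq\delta^2I$. Apply (a), and then (b) again.
\end{proof}

The window need not be named. The next estimate holds its accuracy when excitation stops, and discards the past as soon as excitation returns.

\begin{corollary}
Let $\sigma_0\ge\delta(k)$, and let $\hat\theta$ be the estimate of the last record with $\Omega_i^\star\succeq\sigma_0^2I$. For every $s$ with $\sigma(s,k)\ge\sigma_0$ and every $\theta$, such a record exists and
\[
\|\hat\theta-\theta\|\le G(s,k)\,W_\theta(s,k)/\sigma_0 .
\]
\end{corollary}

\begin{proof}
Record $i(s)$ qualifies by Theorem~\ref{th:window}(b). So the chosen record has $i\ge i(s)$, and Theorem~\ref{th:window}(a) applies.
\end{proof}

\subsection{Prediction error on every interval}

In the rest of this section, Assumptions~\ref{as:lin} and~\ref{as:gain} hold and the controller (\ref{eq:ctrl}) is used. We write $\tau_i$ for $\tau_i(u(k))$. Call step $k\ge s$ \emph{$s$-covered} if $\Omega_{i(s)}^\star$, taken at time $k$, dominates $\phi(k)$.

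\begin{lemma}\label{le:step}
Let $\theta=\theta(k)$ and $R(s,k)=G(s,k)W_\theta(s,k)+\delta(k)\|\theta\|$. Then
\begin{equation}\label{eq:always}
|q(k+1)|\le|w(k)|+2\max\{1,\sqrt{\tau_1}\}\,R(0,k).
\end{equation}
If step $k$ is $s$-covered, then $|q(k+1)|\le|w(k)|+2R(s,k)$.
\end{lemma}

\begin{proof}
By (\ref{eq:pred}), $p_L(u(k))$ is a convex combination of the numbers $\bar\theta_i^T\phi(k)$. A record $i\ge2$ receives positive weight only if $\tau_i<2$. Also
\[
|(\bar\theta_i-\theta)^T\phi(k)|\le\sqrt{\tau_i}\,\|\bar\theta_i-\theta\|_{\Omega_i^\star}.
\]
Since $\theta\in\Theta(k)$, we have $\|\bar\theta_1-\theta\|_{\Omega_1}\le2\|\hat\theta_1-\theta\|_{\Omega_1}$. Thus (\ref{eq:main}) with $s=0$ gives (\ref{eq:always}).

Suppose that the step is $s$-covered. If $s=0$, then $\tau_1\le1$ and (\ref{eq:always}) is the claim. Otherwise $i(s)\ge2$ and $\psi_{i(s)}=1$. Then only records $i\ge i(s)$ receive weight, and (\ref{eq:main}) applies to each of them.
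\end{proof}

\begin{theorem}\label{th:interval}
Under Assumptions~\ref{as:lin} and~\ref{as:gain}, suppose that $\theta(k)=\theta$ and $|w(k)|\le W$ for $s\le k<k_1$. Nothing further is assumed about the times before $s$. Then
\begin{equation}\label{eq:interval}
|e(k+1)-\gamma_ee(k)|\le\big(2G(s,k_1)+1\big)W+2\delta(k_1)\|\theta\|
\end{equation}
for all but at most $675\,(n\Lambda(k_1))^3$ steps $k\in[s,k_1)$. Moreover, (\ref{eq:interval}) holds at every such step for which $\phi(k)$ lies in the convex hull of $\pm\phi(s),\dots,\pm\phi(k-1)$.
\end{theorem}

\begin{proof}
By (\ref{eq:err}) and Lemma~\ref{le:step}, the bound holds at every $s$-covered step. The set of vectors dominated by a matrix is convex and symmetric. So the last claim follows from Theorem~\ref{th:window}(b).

It remains to count the uncovered steps. Put $\ell=\ell(k_1)$ and $T=4n\Lambda(k_1)$. Call a record \emph{old} if its starting time is less than $s$. At time $s$ there are at most $2\ell$ old records, and none is created later. Call a step \emph{critical} if during it an old record selects the sample or is deleted. By Lemma~\ref{le:live}, there are at most $2\ell(T+1)$ critical steps.

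The other steps form at most $2\ell(T+1)+1$ runs of consecutive steps. Fix one run. During it, the old records and their live matrices do not change, and each of these matrices dominates every regressor of the run. Call record $i(s)$ the \emph{current} record. Its predecessors are exactly the old records. Within the run, therefore, its identity and its frozen triple can change only through its own deletion.

Up to and including the step of the first such deletion, the current record stays the same. It selects the sample at each uncovered step, because $\Omega_i\preceq\Omega_i^\star$. So this part of the run has at most $T$ uncovered steps.

At each such deletion, the successor becomes current and receives a new frozen matrix. By Lemma~\ref{le:inv}(a), that matrix dominates every regressor of the run. Hence all remaining steps of the run are covered.

The total number of uncovered steps is thus at most
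\[
2\ell(T+1)+\big(2\ell(T+1)+1\big)T\le3\ell(T+1)^2\le675\,(n\Lambda(k_1))^3 .\qedhere
\]
\end{proof}

The last claim excludes bursting at familiar operating points. If the present regressor was last seen at time $s$ and the parameters have not changed since, the bound involves only the disturbances since $s$. It does not matter how long, or how weakly, the plant was excited in between.

\subsection{Boundedness of the closed-loop signals}

The following argument compares the growth of a determinant with that of the signals, as in the analysis of least-squares regulators \cite{Guo}.

\begin{lemma}\label{le:bdd}
Under Assumptions~\ref{as:lin}--\ref{as:growth}, for every initial condition, the signals $y$, $u$, $\phi$, the estimates and the number of records are bounded.
\end{lemma}

\begin{proof}
Let $\theta$ be the final parameter value, and consider only times $k$ after the last jump. Since $w$ is bounded and only finitely many samples precede that jump, $\sup_kW_\theta(0,k)<\infty$. Let $E_k=\max\{2,|e(0)|,\dots,|e(k)|\}$. Below, $c$ denotes constants independent of $k$.

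From $\underline g|u(k)|\le|y(k+1)|+|f(k)|+|w(k)|$ and Assumption~\ref{as:growth}, we get $\|\phi(k)\|\le cE_{k+1}$. Hence $\Lambda(k)$, $G(0,k)$ and $\delta(k)$ are at most $c\log E_k$. By (\ref{eq:main}), (\ref{eq:always}) and $\Omega_1\succeq\eps^2I$,
\begin{equation}\label{eq:log}
\|\bar\theta_1\|\le c\log E_k,\qquad |q(k+1)|\le c\max\{1,\sqrt{\tau_1}\}\log E_k .
\end{equation}

We next bound the growth in one step. If $\psi_i=0$ for all $i\ge2$, then $p_L=p_1$ at $u(k)$, and (\ref{eq:ctrl}) and (\ref{eq:log}) give $|u(k)|\le cE_k\log E_k$. Otherwise $\tau_i<2$ for some $i$. Then $\|\phi(k)\|^2\le2\|\Omega_i^\star\|\le(cE_k\log E_k)^2$ by Theorem~\ref{th:window}(b). In both cases the plant equation gives
\begin{equation}\label{eq:onestep}
E_{k+1}\le cE_k\log E_k .
\end{equation}

Suppose that $E_k$ is unbounded. For large integers $m$, define $k_m$ by $E_{k_m}\le2^{m^2}<E_{k_m+1}$. By (\ref{eq:onestep}), $E_{k_m+1}<2^{(m+1)^2}$ for large $m$, so these times are strictly increasing. By (\ref{eq:err}), $|q(k_m+1)|\ge(1-|\gamma_e|)2^{m^2}$. Then (\ref{eq:log}) implies that $\tau_1\ge2^{m^2}$ at time $k_m$, for all $m\ge m_0$, say.

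Record~1 therefore selects sample $k_m$, and $\det\Omega_1$ is multiplied by $1+\tau_1$. At time $k_m+1$, Lemma~\ref{le:live} gives
\[
\sum_{j=m_0}^mj^2\le\log_2\det(\Omega_1/\eps^2)\le4n\Lambda(k_m+1)\le cm^2 .
\]
This is impossible for large $m$. Hence $e$, $y$, $u$ and $\phi$ are bounded. The remaining claims follow from (\ref{eq:main}), (\ref{eq:log}) and Lemma~\ref{le:inv}.
\end{proof}

\subsection{Ultimate bound}

\begin{theorem}\label{th:ultimate}
Under Assumptions~\ref{as:lin}--\ref{as:growth}, and without any excitation condition, all closed-loop signals are bounded. Let $\theta$ be the final parameter value, $H_\infty=\lim_kH(k)<\infty$, and
\[
\Lambda_*=\log_2\big(2n\max\{1,\limsup_k\|\phi(k)\|/\eps\}\big).
\]
Then
\[
\limsup_{k\to\infty}|e(k)|\le\frac{\big(16H_\infty\sqrt{n\Lambda_*}+1\big)\limsup_k|w(k)|+8H_\infty\eps\|\theta\|}{1-|\gamma_e|}.
\]
\end{theorem}

\begin{proof}
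Boundedness is Lemma~\ref{le:bdd}, so $\Lambda(k)$ is bounded. Fix $s$ after the last jump and let $k_1\to\infty$ in Theorem~\ref{th:interval}, with $W=\sup_{k\ge s}|w(k)|$. Only finitely many steps are exceptional. Letting $s\to\infty$ gives
\[
\limsup_k|q(k)|\le\big(16H_\infty\sqrt{n\Lambda_*}+1\big)\limsup_k|w(k)|+8H_\infty\eps\|\theta\| .
\]
Now use (\ref{eq:err}).
\end{proof}

\begin{remark}
The bound is not strictly uniform in the initial condition. The transient enters through $H_\infty$, which is doubly logarithmic in the peak regressor.
\end{remark}

\begin{remark}
The resolution term can be made to vanish in the ideal case. Replace each $\hat\theta_i$ by $\hat\theta_i+(I-\Pi_i)\hat\theta_1$. The proof of (\ref{eq:main}) is unchanged, with $\|\theta-\hat\theta_1\|$ in place of $\|\theta\|$. If $w=0$, the parameters are constant and $\sigma(0,k)\ge\delta(k)$, then all estimates equal $\theta$ and $e(k+1)=\gamma_ee(k)$. The price is that old outputs then enter the resolution term.
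\end{remark}

\section{Counterexamples and Lower Bounds}

Three exact examples take the place of simulations. They concern (A) the DF recursion, (B) laws with a single estimate, and (C) the dependence on the order.

\subsection*{(A) Directional forgetting drifts}

The recursion of \cite[Algorithm~2]{TI} starts from $\Omega=0$ and $M=0$. It uses $m^2=\alpha+\|\phi\|^2$ with $\alpha>0$, and a forgetting factor $\mu\in(0,1]$. The update is
\[
\Omega^+=(I-U)\Omega+\frac{\phi\phi^T}{m^2},\qquad M^+=(I-U)M+\frac{\phi\,y^+}{m^2},\qquad U=\mu\frac{\Omega\phi\phi^T}{\phi^T\Omega\phi},
\]
except that $U=0$ when the sample increases the rank of $\Omega$.

Take $n=2$, $\theta=0$ and $w\equiv W>0$. Let $\phi(0)$ and $\phi(1)$ be the coordinate vectors, so that $\Omega(2)=cI$ with $c=1/(1+\alpha)$. For $k\ge2$, choose $\phi(k)$ orthogonal to $M(k)$, with the fixed length determined by $\|\phi\|^2/m^2=\mu c$. By induction,
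\[
\Omega(k)=cI,\qquad \|M(k+1)\|^2=\|M(k)\|^2+\mu cW^2/m^2 .
\]
The information matrix is perfectly conditioned, yet the disturbance term $M-\Omega\theta$ grows like $\sqrt k$. So \cite[Theorem~1]{TI} fails for general regressors. Its proof uses $U\succeq\mu I$, whereas $U$ has rank one. On the same data, Theorem~\ref{th:window} gives a bound independent of $k$.

\subsection*{(B) A single estimate cannot forget safely}

The controller of Section~3.2 chooses among estimates according to the present regressor. The next result shows why.

\begin{proposition}\label{pr:single}
Let $n=1$ and $0<\delta\le1/4$. Consider a deterministic law, with unlimited memory, that computes $\hat\theta(k)$ from the samples before $k$. Suppose that
\[
\limsup_k|\phi(k)(\hat\theta(k)-\theta)|\le G\limsup_k|w(k)|+\delta|\theta|
\]
for all constant $\theta$, all bounded $w$ and all regressors in $[-1,1]$. Then $G\ge1/(8\delta)$.
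\end{proposition}

\begin{proof}
After any finite history, present the sample $(4\delta,1)$ repeatedly. If continued forever, these data would come from $\theta=1/(4\delta)$ with a disturbance that is eventually zero. The hypothesis would then give $\limsup_k|4\delta\hat\theta(k)-1|\le1/4$. So $\hat\theta(k)\ge1/(8\delta)$ at some finite time. At that time present $(1,0)$, and start again.

The resulting infinite sequence comes from $\theta=0$ with $|w|\le1$. Its prediction error is at least $1/(8\delta)$ infinitely often.
\end{proof}

By contrast, for bounded regressors the gain in Theorem~\ref{th:interval} grows only polylogarithmically in $1/\delta$.

\subsection*{(C) The dependence on the order is necessary}

Say that a law has \emph{gain $G$} if $\|\hat\theta(k)-\theta\|\le GW_\theta(0,k)/\sigma(0,k)$ for all $\theta$, whenever all regressors have norm at most $1$ and $\sigma(0,k)\ge1/(5\sqrt n)$. This asks for one window only, with well-scaled data.

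For $n\ge2$, take $\eps=c/n$ with a small absolute constant $c$. Then $\delta\le1/(5\sqrt n)$, and Algorithm~\ref{alg} has gain $O(\sqrt n\log^{3/2}n)$ on every such window at once, using $O(n\log n)$ records.

\begin{proposition}\label{pr:lower}
Consider a deterministic law with gain $G$.
\begin{enumerate}
\item[(a)] If its estimate is affine in the outputs, with coefficients that depend only on the regressors, then $G\ge\sqrt{n/12}$, whatever its memory.
\item[(b)] If it has at most $2^b$ memory states, for an integer $b\ge1$ with $n\ge16\ln(2b+2)$, then $G\ge\frac1{20}\sqrt{n/\ln(2b+2)}$. The update and the readout may be arbitrary and may depend on time.
\end{enumerate}
\end{proposition}

Part (a) is the classical bound on the projection constant of Euclidean space \cite{Gr}. Part (b) adapts the near-orthogonal constructions of \cite{AS,WY} to estimation.

\begin{proof}
(a) Let the regressors form a $\frac12$-net of the unit sphere, so that $\sigma\ge\frac12$. Exactness for $w=0$ forces $\hat\theta=\sum_jl_jy(j+1)$ with $\sum_jl_j\phi^T(j)=I$. Taking traces gives $\sum_j\|l_j\|\ge n$. For $v$ uniform on $\{\pm n^{-1/2}\}^n$, Khintchine's inequality gives $\mathbb E|v^Tl_j|\ge\|l_j\|/\sqrt{3n}$. So some unit vector $v$ has $\sum_j|v^Tl_j|\ge\sqrt{n/3}$. The disturbance $w(j)=\operatorname{sign}(v^Tl_j)$ produces an error at least this large.

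(b) Put $N=2b+2$ and $\rho=2\sqrt{(\ln N)/n}\le\frac12$. By Hoeffding's inequality and a union bound over random sign vectors, there are unit vectors $v_1,\dots,v_N$ with $|v_i^Tv_j|\le\rho$ for $i\ne j$.

For a set $J\subset\{1,\dots,N\}$ of size $N/2$, present at step $j$ the sample $(v_j/\sqrt n,0)$ if $j\in J$, and $(0,0)$ otherwise. Since $\binom N{N/2}>2^b$, two distinct sets $J,J'$ lead to the same memory state. Choose $i\in J\setminus J'$ and $i'\in J'\setminus J$. The first sequence is consistent with $\theta=v_{i'}/\rho$ and the second with $\theta'=v_i/\rho$, both with $W\le1/\sqrt n$.

Let $d=(v_i-v_{i'})/\|v_i-v_{i'}\|$. Continue both sequences with an orthonormal basis of $d^\perp$ as regressors, with noiseless outputs. These outputs are the same for $\theta$ and $\theta'$. So the final estimates coincide, and one of the two errors is at least $\|\theta-\theta'\|/2\ge1/(2\rho)$.

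It remains to check the excitation level. In the first sequence, suppose that $x=td+x_\perp$ satisfies $h_{0,k}(x)\le1/\sqrt n$. Then $\|x_\perp\|\le1$ and $|v_i^Tx|\le1$. Since $v_i^Td\ge\frac12$, we get $|t|\le4$ and $\|x\|<5$. Thus $\sigma\ge1/(5\sqrt n)$, and the same holds for the second sequence by symmetry. Hence $W/\sigma\le5$ and $G\ge1/(10\rho)$.
\end{proof}

Proposition~\ref{pr:lower} concerns the parameter error. We do not claim that the constant in the tracking bound of Theorem~\ref{th:ultimate} is optimal.

\section{Conclusion}

Retention and forgetting can be combined at almost no cost in accuracy. A bank of $O(n\Lambda)$ records estimates the parameters on every sufficiently excited window within $O(\sqrt{n\Lambda}\log(2n\Lambda))$ of the minimax error. For well-scaled data this is optimal up to logarithms, among linear laws and among deterministic laws with polynomially many bits. An order-independent gain for the parameter error is thus impossible in both classes. The associated controller recovers after every parameter jump without excitation. It is globally bounded when the regressors grow at most linearly and the jumps are finite in number.

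It remains open whether the factor $H$ can be removed, and whether the number of exceptional steps can be reduced to $O(n\Lambda)$.

\begin{thebibliography}{99}
\bibitem{TI} Tsuruhara, S., Ito, K.: Discrete-time indirect adaptive control for systems with disturbances via directional forgetting: Concurrent learning approach. arXiv:2409.09316 (2024)
\bibitem{CJ} Chowdhary, G., Johnson, E.: Concurrent learning for convergence in adaptive control without persistency of excitation. In: IEEE CDC, 3674--3679 (2010)
\bibitem{DO} Djaneye-Boundjou, O., Ord\'o\~nez, R.: Gradient-based discrete-time concurrent learning for standalone function approximation. IEEE Trans. Autom. Control 65(2), 749--756 (2020)
\bibitem{CS} Cao, L., Schwartz, H.: A directional forgetting algorithm based on the decomposition of the information matrix. Automatica 36(11), 1725--1731 (2000)
\bibitem{LST} Lee, H.I., Shin, H.S., Tsourdos, A.: Concurrent learning adaptive control with directional forgetting. IEEE Trans. Autom. Control 64(12), 5164--5170 (2019)
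\bibitem{LB} Lai, B., Bernstein, D.S.: SIFt-RLS: Subspace of information forgetting recursive least squares. arXiv:2404.10844 (2024)
\bibitem{Ogri} Ogri, T.E., Satharasi, T., Qureshi, M., Volle, K., Kamalapurkar, R.: On sparsity and directional forgetting in adaptive control. arXiv:2609.23932 (2026)
\bibitem{Sok} Sokolov, V.F.: Adaptive optimal tracking of a discrete-time minimum-phase plant under output uncertainty. Avtomat. i Telemekh., no.~8, 108--128 (2021)
\bibitem{HD} Ho, D., Doyle, J.C.: Robust model-free learning and control without prior knowledge. arXiv:2010.00204 (2020)
\bibitem{MS} Miller, D.E., Shahab, M.T.: Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability. Math. Control Signals Syst. 30 (2018)
\bibitem{WY} Woodruff, D.P., Yasuda, T.: High-dimensional geometric streaming in polynomial space. In: FOCS (2022). arXiv:2204.03790
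\bibitem{MMO} Makarychev, Y., Manoj, N.S., Ovsiankin, M.: Streaming algorithms for ellipsoidal approximation of convex polytopes. In: COLT (2022)
\bibitem{ChS} Chan, T.M., Sadjad, B.S.: Geometric optimization problems over sliding windows. Int. J. Comput. Geom. Appl. 16 (2006)
\bibitem{BDM} Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D.P., Zhou, S.: Near optimal linear algebra in the online and sliding window models. In: FOCS (2020)
\bibitem{WY2} Woodruff, D.P., Yasuda, T.: Online Lewis weight sampling. In: SODA (2023)
\bibitem{BO} Braverman, V., Ostrovsky, R.: Smooth histograms for sliding windows. In: FOCS (2007)
\bibitem{HS} Hazan, E., Seshadhri, C.: Efficient learning algorithms for changing environments. In: ICML (2009)
\bibitem{Guo} Guo, L.: On critical stability of discrete-time adaptive nonlinear control. IEEE Trans. Autom. Control 42(11), 1488--1499 (1997)
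\bibitem{FHU} Fichtenberger, H., Henzinger, M., Upadhyay, J.: Constant matters: Fine-grained error bound on differentially private continual observation. In: ICML (2023)
\bibitem{Gr} Gr\"unbaum, B.: Projection constants. Trans. Amer. Math. Soc. 95, 451--465 (1960)
\bibitem{AS} Agarwal, P.K., Sharathkumar, R.: Streaming algorithms for extent problems in high dimensions. In: SODA (2010)
\end{thebibliography}

\end{document}
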